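\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\DT}{\Delta_{\mathrm{DT}}}
\newcommand{\HU}{\Delta_{\mathrm{HU}}}
\newcommand{\tM}{\widetilde M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{How Many Simulator Calls Does Digital Twin Calibration Need?}
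\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Digital twins built from language models can predict human responses to a new question once they are calibrated on $m$ reference questions. Each simulated answer costs one call to the model. We determine how many calls are needed in the SYN-DIGITS model of Fan, Huang, Peng, Wang and Wu. When its structural assumptions hold exactly, predicting the human marginal to accuracy $\eps$ takes $\eps^{-2}\min\{m,\eps^{-2}\}$ calls, up to powers of $\log(1/\eps)$. The previous guarantee has a maximum in place of this minimum. The upper bound uses a nonadaptive design that questions many twins lightly and a few twins intensively, followed by one convex program. Equal replication is provably suboptimal. The lower bound holds for all adaptive procedures, even if every twin answers exactly like a human and only the composition of the population is unknown. With $m\gtrsim\eps^{-2}$ references, predicting every individual's mean response takes about $\eps^{-4}$ calls, down from $\eps^{-6}$, and predicting only their average is no cheaper.
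\end{abstract}

\section{Introduction}

\subsection{Background}
A digital twin (DT) is a large language model prompted to answer as a particular person \citep{toubia}. Its answers are biased, but the relationships among them may still be those of human answers. \citet{fan} turn this observation into SYN-DIGITS, which predicts responses to a target question that no human has answered. It needs human data on reference questions, and DT answers to both the references and the target.

The DT answers are a substantial cost. Each distribution-level experiment of \citet{fan} puts about 500 questions to 2,058 twins, which is about a million calls. Their theory also has each call repeated $S$ times.

\subsection{Problem and Existing Approaches}
An analyst can spend the next call on a new twin, on another question, or on a repeat. The choice may depend on the human data and on all earlier answers. This raises the following question.
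\begin{center}
\emph{How many calls does calibration need, and how should they be allocated?}
\end{center}
Three existing approaches give benchmarks for accuracy $\eps$. We suppress logarithmic factors throughout the introduction.
\begin{enumerate}
\item \textbf{Direct sampling.} A survey needs $\eps^{-2}$ human respondents. A simulator with the correct responses and the correct population needs as many calls.
\item \textbf{Distribution-level calibration.} Theorem 5.1 of \citet{fan} has statistical error $n^{-1/2}+(mS)^{-1/2}$ with $n$ twins. This amounts to $\eps^{-2}\max\{m,\eps^{-2}\}$ calls.
\item \textbf{Individual-level calibration.} Their Proposition 3.1 and Theorem 4.1 require $n,m,S\gtrsim\eps^{-2}$, and hence $\eps^{-6}$ calls.
\end{enumerate}
These results leave open whether the gap between sampling and calibration comes from the analysis, the design, or the problem itself.

\subsection{Core Idea and Contributions}
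A rule that predicts the target from the references can be very wrong on a few twins, or slightly wrong on many. Detecting the first failure takes many twins with few repeats. Detecting the second takes few twins with many repeats. Separate groups of twins can do the two jobs, so the costs need not multiply. Our contributions are as follows.
\begin{enumerate}
\item \textbf{A tiered design.} Algorithm~\ref{alg} needs $\eps^{-2}\min\{m,\eps^{-2}\}$ calls (Theorem~\ref{thm:upper}). It assumes nothing about rank or spectrum and tolerates the same structural errors as SYN-DIGITS.
\item \textbf{A matching lower bound.} No adaptive procedure does better (Theorem~\ref{thm:lower}). The proof rests on a hypercontractive bound for adaptively read Gaussian variables (Lemma~\ref{lem:adaptive}).
\item \textbf{The cost of equal replication.} For $m\le\eps^{-2}$, asking every twin every question equally often takes at least $m^{3/4}\eps^{-5/2}$ calls, whatever the estimator (Proposition~\ref{prop:rect}).
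\item \textbf{Individual-level calibration.} With enough references, $\eps^{-4}$ calls are necessary and sufficient, for any number of humans (Corollary~\ref{cor:ind}).
\end{enumerate}
Section~\ref{sec:related} covers earlier work. Section~\ref{sec:warm} states the problem and treats equal replication. Sections~\ref{sec:dist} and~\ref{sec:ind} give the main results, and Section~\ref{sec:disc} discusses their scope. All proofs are in Appendix~\ref{app}.

\section{Related Work}\label{sec:related}

\paragraph{The value of simulated respondents.} Our model, defects and reachability condition come from \citet{fan}. \citet{huang} and \citet{bang} express the worth of a misaligned simulator as a number of human respondents. \citet{ye} allocate a budget of human responses while treating simulated ones as abundant. We count simulator calls, and our lower bound holds when there is no structural misalignment at all.

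\paragraph{Regression with costly covariates.} \citet{cesa} and \citet{hazan} learn linear predictors from a few attributes per example. The ridge bound of the latter is $m\eps^{-4}$ attribute reads for excess squared loss $\eps^2$. It does not use an exact relation among conditional means. Geometric allocations of effort are familiar from multilevel Monte Carlo \citep{giles} and were recently used to estimate a distribution of means \citep{replication}. Our estimator combines such an allocation with the insensitive loss of \citet{vapnik} and Maurey's sampling argument \citep{pisier}.

\paragraph{Query complexity of matrix problems.} \citet{swartworth} approximate the eigenvalues of a bounded matrix from $\widetilde O(\eps^{-4})$ entries and note that this is optimal for nonadaptive queries. Our problem differs because queries are noisy and repeatable, and because the human marginals supply an exact weighted average of every column for free. To make this information unhelpful we hide a sign along a chain, a device used for matrix functions by \citet{montanaro}.

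\paragraph{Fourier growth of decision trees.} We combine Gaussian integration by parts with bounds on high derivatives of an algorithm's acceptance probability. This strategy is due to \citet{bansal}, building on \citet{tal}. The sharp bound of \citet{sherstov} controls those derivatives through the number of queries. We need a bound that also reflects how the queries are arranged in a matrix, and Lemma~\ref{lem:adaptive} provides one. Martingale arguments with hypercontractive inequalities appear earlier in \citet{schramm} and \citet{girish}.

\section{Warm-up: Calibration on a Budget}\label{sec:warm}

\subsection{Problem Setup}
The reference questions are indexed by $[m]$, with $m\ge2$, and the target by $\star$. Answers lie in $[-1,1]$, which covers binary questions and rescaled ratings.\footnote{For a fixed number of categories, apply our estimator to the indicator of each category and take medians over a few independent runs. Only constants change. The lower bounds use two categories.} A twin $u$ has mean answer $q_j(u)$ to question $j$, and the human population has mean answer $P_j$.

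A procedure knows $P=(P_1,\dots,P_m)$ and may draw independent twins from a law $Q_{\mathrm{DT}}$ at no cost. A \emph{call} names a drawn twin $u$ and a question $j$. It returns a fresh answer from that twin's response law, with mean $q_j(u)$. Calls may be chosen adaptively and at random. We write $\E_u$ for expectation under $Q_{\mathrm{DT}}$ and $\norm\cdot$ for the Euclidean or operator norm. Unless stated otherwise, $\lesssim$ hides absolute constants.

For $w\in\R^m$, define the residual and the two defects
\[
r_w(u)=\sum_{j=1}^m w_jq_j(u)-q_\star(u),\qquad \DT(w)=(\E_u r_w^2)^{1/2},\qquad \HU(w)=|w^\top P-P_\star|.
\]
The following are scalar forms of the conditions in \citet{fan}.

\begin{assumption}[Diffuse rule]\label{as:c}
The comparator $c\in\R^m$ satisfies $\one^\top c=1$ and $\norm c\le B/\sqrt m$, where $B\ge1$ is known.
\end{assumption}

\begin{assumption}[Reachability]\label{as:a}
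There are a function $a$ with $0\le a\le\bar a$ and $\E_ua\le1$, and a constant $\pi$, such that the errors $e_j=P_j-\E_u[aq_j]-\pi$ satisfy $m^{-1}\sum_{j\le m}e_j^2\le\tau^2$.
\end{assumption}

The constant $\pi$ represents their dummy atoms. Neither $c$ nor $a$ is known. Call an instance \emph{exact} if $\tau=\DT(c)=\HU(c)=0$. Call a procedure \emph{$\eps$-accurate} on a class if, on each instance in it, $|\widehat P_\star-P_\star|\le\eps$ with probability at least $2/3$.

\begin{problem}[Call complexity]
Fix $B,\bar a\ge3/2$. Find the least budget $N^\star(m,\eps)$ of calls with which some procedure is $\eps$-accurate on all exact instances.
\end{problem}

\paragraph{Benign instances.} Our lower bounds use a small subclass of the exact instances. An instance is \emph{benign} if answers are $\pm1$ and there are $c$ and $a$, with $\one^\top c=\E_ua=1$, such that
\[
mc_j,\ a(u)\in[\tfrac12,\tfrac32],\qquad q_\star=\sum_{j=1}^m c_jq_j,\qquad P_j=\E_u[aq_j]\quad\text{for }j\in[m]\cup\{\star\}.
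\]
Thus the target is a nearly uniform mixture of the references. Humans answer exactly as twins do, and each type of person has nearly the same frequency in the two populations.

\subsection{A Theoretical Case Study: Equal Replication}
A \emph{rectangular design} asks each of $n$ twins each of the $m+1$ questions $S$ times. This is the design of \citet{fan}. The next proposition is proved in Appendix~\ref{app:rect}.

\begin{proposition}[Rectangular designs]\label{prop:rect}
There is an absolute constant $m_0$ with the following property. Let $m_0\le m\le\eps^{-2}$. If some estimator based on a rectangular design is $\eps$-accurate on benign instances, then
\[
n\gtrsim\frac{\sqrt m}{\eps\log^{14}m}\quad\text{and}\quad nmS^2\gtrsim\eps^{-4},\qquad\text{so that}\qquad nmS\gtrsim\frac{m^{3/4}\eps^{-5/2}}{\log^7m}.
\]
\end{proposition}

\paragraph{Discussion.} The first condition comes from rare types of twins, and the second from a weak factor shared by all twins. A rectangular design must meet both with one pair $(n,S)$. It therefore repeats questions on many twins that were drawn only to find the rare types.

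\section{Distribution-level Calibration}\label{sec:dist}

\subsection{Algorithm}

\paragraph{Tiers.} Fix an integer $J\ge1$, and put $n=4^J$ and $k=\min\{m,n\}$. We use a random set $\mathcal J$ of $k$ references. For $s=0,\dots,J$, tier $s$ has $n_s=n4^{-s}$ new twins. Each answers every reference in $\mathcal J$ exactly $4^s$ times, and the target $k4^s$ times. Every tier costs $2kn$ calls, half of them on the target.

\paragraph{Fitting.} Let $\bar Y_j$ be a twin's average answer to question $j$, and put $\widehat r_w=\sum_{j\in\mathcal J}w_j\bar Y_j-\bar Y_\star$. Write $\widehat\E_s$ for the average over the twins in tier $s$. Each tier ignores residuals that its own noise could explain:
\begin{equation}\label{eq:loss}
\widehat{\mathcal L}(w)=\widehat\E_0\big[(|\widehat r_w|-t_0)_+^2\big]+\sum_{s=1}^Jt_s\,\widehat\E_s\big[(|\widehat r_w|-t_s)_+\big],\qquad t_s=\frac{30B}{2^s}\sqrt{\frac{\log n}{k}}.
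\end{equation}
We minimize this convex function over
\[
\mathcal W=\big\{w\in\R^m:\ \operatorname{supp}w\subseteq\mathcal J,\ \one^\top w=1,\ \norm w\le10B/\sqrt k\big\}.
\]

\begin{algorithm}[h]
\caption{Tiered fit-and-transfer}\label{alg}
\begin{algorithmic}[1]
\Require Human marginals $P$, bound $B$, size $n=4^J$
\State Draw $\mathcal J$ uniformly among the subsets of $[m]$ of size $k=\min\{m,n\}$.
\State Collect the answers of tiers $0,\dots,J$.
\State Find a minimizer $\widehat c$ of \eqref{eq:loss} over $\mathcal W$, and output $\widehat P_\star=\widehat c^{\,\top}P$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
The first theorem bounds the error of Algorithm~\ref{alg}. Its proof is in Appendix~\ref{app:upper}.

\begin{theorem}[Tiered transfer]\label{thm:upper}
Algorithm~\ref{alg} makes $2n\min\{m,n\}(1+\log_4n)$ calls. Under Assumption~\ref{as:c}, with probability at least $0.95$,
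\begin{equation}\label{eq:fit}
\DT(\widehat c)\lesssim\DT(c)+B\sqrt{\frac{\log^3n}{n}}.
\end{equation}
If Assumption~\ref{as:a} also holds, then with probability at least $0.9$,
\[
|\widehat P_\star-P_\star|\lesssim B\tau+\HU(c)+\sqrt{\bar a}\,\bigg\{\DT(c)+B\sqrt{\frac{\log^3n}{n}}\bigg\}.
\]
\end{theorem}

\paragraph{Discussion.} The structural terms $\tau$, $\HU$ and $\DT$ enter linearly, as they do in \citet{fan}. The statistical error is again about $n^{-1/2}$. The saving is that an average twin now answers each selected reference only $1+\log_4n$ times.

The second theorem shows that this is optimal. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Adaptive lower bound]\label{thm:lower}
There are absolute constants $\kappa,\eps_0>0$ such that, for all $m\ge2$ and $\eps\le\eps_0$, every procedure that is $\eps$-accurate on benign instances needs a budget of at least
\begin{equation}\label{eq:lower}
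\frac{\kappa\min\{m,\eps^{-2}\}}{\eps^2\log^{14}(1/\eps)}
\end{equation}
calls.
\end{theorem}

Taking $n\asymp\eps^{-2}\log^3(1/\eps)$ in Theorem~\ref{thm:upper} now solves the problem.

\begin{corollary}[Call complexity]
For $m\ge2$ and $\eps\le\eps_0$, with constants depending only on $B$ and $\bar a$,
\[
\log^{-14}(1/\eps)\ \lesssim\ \frac{N^\star(m,\eps)}{\eps^{-2}\min\{m,\eps^{-2}\}}\ \lesssim\ \log^7(1/\eps).
\]
\end{corollary}

\paragraph{Discussion.} Up to logarithms, $N$ calls give the worst-case accuracy of a survey of $\max\{N/m,\sqrt N\}$ humans. For $m\le\eps^{-2}$, Proposition~\ref{prop:rect} shows that rectangular designs exceed the optimal budget by a factor of at least about $(m\eps^2)^{-1/4}$.

\paragraph{The hard instances.} The twins' mean answers contain a chain of about $2\log(1/\eps)$ weak factors, together with idiosyncratic variation. The human marginals reveal the first factor, and the target column reveals the last. The sign of $P_\star$ is the sign of the middle link. Below the budget \eqref{eq:lower}, information decays geometrically along the chain, so neither end helps. An additional known orthogonal component makes the mean matrix invertible, which lets all three structural errors be exactly zero.

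\begin{remark}[Deterministic simulators]\label{rem:det}
For $m\ge2\eps^{-2}$, Theorem~\ref{thm:lower} remains true if each call returns the mean $q_j(u)$ exactly. In this range, removing the simulator's sampling noise does not reduce the cost.
\end{remark}

\section{Individual-level Calibration}\label{sec:ind}

\paragraph{Setup.} Suppose $n_H$ humans have mean matrix $M=[M_{\mathrm{ref}}\mid M_\star]$. We observe their reference answers $Y_{\mathrm{ref}}$. These lie in $[-1,1]$, have mean $M_{\mathrm{ref}}$, and are independent of one another and of the simulator. The error of a prediction $\widehat Y_\star$ is $\Err(\widehat Y_\star)=n_H^{-1/2}\norm{\widehat Y_\star-M_\star}$. We assume
\begin{equation}\label{eq:incl}
n_H^{-1}\norm{Mz}^2\le L^2\,\E_u\Big(\sum_{j\in[m]\cup\{\star\}}z_jq_j(u)\Big)^2\qquad\text{for all }z\in\R^{m+1}.
\end{equation}
For a finite twin population, \eqref{eq:incl} holds with some finite $L$ exactly when the row-space inclusion of \citet{fan} holds. The next result is proved in Appendix~\ref{app:ind}.

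\begin{corollary}[Individual-level call complexity]\label{cor:ind}
\emph{(a)} Under Assumption~\ref{as:c} and \eqref{eq:incl}, the coefficients from Algorithm~\ref{alg} satisfy, with probability at least $0.9$,
\[
\Err(Y_{\mathrm{ref}}\widehat c)\lesssim L\bigg\{\DT(c)+B\sqrt{\frac{\log^3n}{n}}\bigg\}+\frac{B}{\sqrt{\min\{m,n\}}}.
\]
\emph{(b)} Fix any $n_H$ and $\eps\le\eps_0$. Suppose a procedure has $\Err\le\eps$ with probability at least $2/3$ whenever these conditions hold with $B=L=3/2$ and $\DT(c)=0$. Then its budget is at least \eqref{eq:lower}.
\end{corollary}

\paragraph{Discussion.} Let $\DT(c)=0$ and let $m$ be at least a large multiple of $\eps^{-2}$. Then the cost is $\eps^{-4}$ up to logarithms, however many humans are to be predicted. It equals the cost of predicting the single number $P_\star$.

\section{Discussion}\label{sec:disc}

\paragraph{Summary of contributions.} We determined the call complexity of calibration up to logarithmic factors, for every number of references. It exceeds the cost of direct sampling by a factor $\min\{m,\eps^{-2}\}$, even when the transferable structure is perfect.

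\paragraph{Practical guidance.} The analysis suggests subsampling a very long list of references, repeating the target much more often than any one reference, and replicating unequally across twins. Choosing calls adaptively can improve the worst case only by logarithmic factors.

\paragraph{Limitations and future directions.} We have not run experiments or optimized the constants and logarithms. The lower bound identifies exponents and is not numerically informative at typical survey accuracies. It is also a worst-case statement, and twins with a few strong factors may be much cheaper to calibrate. Finally, we treat one target. Reference calls can be shared among several targets, and the optimal way to share them remains open.

\appendix
\section{Proofs}\label{app}

The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

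We use two published inequalities. Each holds with probability at least $1-\delta$ for an i.i.d.\ sample of size $\nu$, with empirical law $\widehat\PP$ and empirical mean $\widehat\E$.
\begin{itemize}
\item[(I1)] For all sets $A$ in a class with growth function $\mathcal S$, we have $\PP(A)\le2\widehat\PP(A)+4\log(4\mathcal S(2\nu)/\delta)/\nu$ \citep[Theorem 5.1]{bbl}.
\item[(I2)] Let a loss $\varphi$ take values in $[0,b]$ and have a $2$-Lipschitz derivative in the prediction. Let $\nu\ge2$. For all predictors in a class with worst-case Rademacher complexity $\mathfrak R$, we have $\E\varphi\le2\widehat\E\varphi+C\{\mathfrak R^2\log^3\nu+b\log(1/\delta)/\nu\}$ \citep[Theorem 1]{sst}.
\end{itemize}

In Steps 1--3 we condition on $\mathcal J$. Write $\PP_s$ and $\E_s$ for the law of one twin in tier $s$ together with its answers.

\paragraph{Step 1: Noise in one tier.} Fix $w\in\mathcal W$ and put $\xi=\widehat r_w-r_w(u)$. Given $u$, Hoeffding's lemma shows that $\xi$ is centered and sub-Gaussian with variance proxy
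\[
4^{-s}(\norm w^2+1/k)\le\sigma_s^2:=101B^2/(k4^s).
\]
Since $t_s^2/(8\sigma_s^2)\ge\log n$, for every $x\ge0$ we have
\begin{equation}\label{eq:tail}
\PP_s(|\xi|>t_s/2+x\mid u)\le\frac2n\exp\Big(-\frac{x^2}{2\sigma_s^2}\Big).
\end{equation}
Integrating gives $\E_s(|\xi|-t_s/2)_+\le3\sigma_s/n$ and $\E_s(|\xi|-t_s/2)_+^2\le4\sigma_s^2/n$.

\paragraph{Step 2: A good rule has small loss.} We have $(|\widehat r_w|-t_s)_+\le(|r_w|-t_s/2)_++(|\xi|-t_s/2)_+$. The thresholds halve from tier to tier, so every real $r$ satisfies
\[
\sum_{s\ge1}t_s(|r|-t_s/2)_+\le|r|\sum_{s:\,t_s<2|r|}t_s\le4r^2.
\]
Together with Step 1, this gives, for each fixed $w\in\mathcal W$,
\begin{equation}\label{eq:goodrule}
\E\widehat{\mathcal L}(w)\le6\DT(w)^2+CB^2\frac{\log n}{n}.
\end{equation}

\paragraph{Step 3: A rule with small loss is good.} Distinguishing the cases $|r|\le3t_J$, $3t_s<|r|\le6t_s$ and $|r|>3t_0$ yields
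\begin{equation}\label{eq:peel}
r^2\le9t_J^2+36\sum_{s=1}^Jt_s^2\,1\{|r|>3t_s\}+\tfrac94(|r|-t_0)_+^2.
\end{equation}
We put $r=r_w(u)$ and bound the expectation of each term uniformly over $\mathcal W$. The first term is at most $CB^2(\log n)/n$.

For the middle terms, \eqref{eq:tail} and $n\ge4$ give $\PP(|r_w|>3t_s)\le2\PP_s(|\widehat r_w|>2t_s)$. The events $\{|\widehat r_w|>2t_s\}$ are unions of two halfspaces in $\R^{k+1}$, so $\mathcal S(2n_s)\le(2n+1)^{2(k+2)}$. Apply (I1) with $\delta=1/(100(J+1))$, and use $t_s1\{|\widehat r_w|>2t_s\}\le(|\widehat r_w|-t_s)_+$. This gives
\[
t_s^2\,\PP(|r_w|>3t_s)\le4t_s\widehat\E_s(|\widehat r_w|-t_s)_++C\frac{t_s^2k\log n}{n_s}.
\]
The last term is at most $CB^2(\log^2n)/n$ in every tier.

For the final term of \eqref{eq:peel}, Jensen's inequality gives $\E_u(|r_w|-t_0)_+^2\le\E_0(|\widehat r_w|-t_0)_+^2$. Apply (I2) with the same $\delta$, with $b=121B^2$ and $\mathfrak R\le10B/\sqrt n$. Adding the three bounds shows that, with probability at least $0.99$,
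\begin{equation}\label{eq:unif}
\DT(w)^2\lesssim\widehat{\mathcal L}(w)+B^2\frac{\log^3n}{n}\qquad\text{for all }w\in\mathcal W.
\end{equation}

\paragraph{Step 4: A comparator supported on $\mathcal J$.} Put $w^0_j=(m/k)c_j1\{j\in\mathcal J\}$ and
\[
w^\circ=w^0+\frac{1-\one^\top w^0}{k}\one_{\mathcal J}.
\]
Then $\one^\top w^\circ=1$ and $\norm{w^\circ}^2\le\norm{w^0}^2+1/k$. Since $\E\norm{w^0}^2\le B^2/k$, Markov's inequality gives $w^\circ\in\mathcal W$ with probability at least $98/99$.

For $f\in[-1,1]^m$, the variable $f^\top w^0$ has mean $f^\top c$. Its variance is zero if $k=m$, and at most $m\norm c^2/k\le B^2/n$ otherwise. Applying this to $f=(q_j(u))_{j\le m}$ and to $f=\one$ gives
\[
\E\DT(w^\circ)^2\le2\DT(c)^2+8B^2/n.
\]
Now use \eqref{eq:goodrule} and apply Markov's inequality to $\widehat{\mathcal L}(w^\circ)1\{w^\circ\in\mathcal W\}$. With probability at least $0.96$,
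\[
\widehat{\mathcal L}(\widehat c)\le\widehat{\mathcal L}(w^\circ)\lesssim\DT(c)^2+B^2(\log n)/n.
\]
Combining this with \eqref{eq:unif} proves \eqref{eq:fit}.

\paragraph{Step 5: Transfer.} Because $\one^\top(\widehat c-c)=0$, the constant $\pi$ cancels and
\[
\widehat P_\star-P_\star=(c^\top P-P_\star)+\E_u[a(r_{\widehat c}-r_c)]+(\widehat c-c)^\top e.
\]
The first term has absolute value $\HU(c)$. The second is at most $\sqrt{\bar a}\{\DT(\widehat c)+\DT(c)\}$ in absolute value, since $\E_ua^2\le\bar a$. For the third, $|c^\top e|\le B\tau$ and $|\widehat c^{\,\top}e|\le10B(k^{-1}\sum_{j\in\mathcal J}e_j^2)^{1/2}$. The average in parentheses has mean at most $\tau^2$, so it is at most $20\tau^2$ with probability at least $0.95$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first bound the derivatives of an adaptive algorithm's expected output. A \emph{reader} inspects coordinates of a vector one at a time. It chooses each coordinate, and when to stop, from the values already seen. It then outputs a measurable function $\phi\in[-1,1]$ of what it saw.

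\begin{lemma}[Derivatives of an adaptive reader]\label{lem:adaptive}
Let $\nu\ge2$, $g\sim N(0,I_\nu)$ and $F(\theta)=\E\phi(\theta+g)$. Suppose the set of coordinates read always belongs to a family $\mathcal Q$. Put $\Lambda=2\mathrm e\log(2\nu)$. For every $\theta\in\R^\nu$ and every tensor $T$ of order $r\ge1$,
\[
\bigg|\sum_{i_1,\dots,i_r}T_{i_1\dots i_r}\,\partial_{i_1}\cdots\partial_{i_r}F(\theta)\bigg|\le2(\Lambda r)^{r/2}\max_{Q\in\mathcal Q}\bigg(\sum_{i_1,\dots,i_r\in Q}T_{i_1\dots i_r}^2\bigg)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $h_\alpha$, for multi-indices $\alpha$, be the orthonormal Hermite polynomials. Differentiating the Gaussian density gives $\partial^\alpha F(\theta)=\sqrt{\alpha!}\,\E[\phi(\theta+g)h_\alpha(g)]$. The sum on the left therefore equals $\E[\phi f]$ with $f=\sum_\alpha f_\alpha h_\alpha(g)$. Here $f_\alpha=0$ unless $|\alpha|=r$. For $|\alpha|=r$, it is $\sqrt{\alpha!}$ times the sum of $T$ over the $r!/\alpha!$ tuples with multiplicities $\alpha$. By Cauchy--Schwarz, for every set $Q$,
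\begin{equation}\label{eq:coef}
\sum_{\operatorname{supp}\alpha\subseteq Q}f_\alpha^2\le r!\sum_{i_1,\dots,i_r\in Q}T_{i_1\dots i_r}^2.
\end{equation}

Let $Q$ now be the set read so far. For each multi-index $\lambda$ supported outside $Q$, define
\[
Z_\lambda=\sum_{\operatorname{supp}\alpha\subseteq Q}f_{\alpha+\lambda}h_\alpha(g),\qquad W_\lambda=\sum_{\operatorname{supp}\alpha\subseteq Q}\Lambda^{|\alpha|}f_{\alpha+\lambda}^2,\qquad\rho_\lambda=\frac{Z_\lambda^2}{W_\lambda}.
\]
If $W_\lambda=0$, then $Z_\lambda=0$ and we set $\rho_\lambda=0$. Put $p=\log(2\nu)\ge1$. We claim that the finite sum
\[
\Phi=\sum_{\operatorname{supp}\lambda\cap Q=\varnothing}(2\nu)^{-|\lambda|}\rho_\lambda^p
\]
is a supermartingale as the reader proceeds.

Given the past, the unread coordinates of $g$ are independent standard Gaussians. Suppose coordinate $i$ is read next, and let $\mathbf e_i$ be its unit multi-index. For $\lambda$ supported outside $Q\cup\{i\}$, the new values are
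\[
Z'_\lambda=\sum_{d\ge0}Z_{\lambda+d\mathbf e_i}h_d(g_i),\qquad W'_\lambda=\sum_{d\ge0}\Lambda^dW_{\lambda+d\mathbf e_i}.
\]
Gaussian hypercontractivity \citep{nelson} states that $\E|\sum_db_dh_d(g_i)|^{2p}\le(\sum_d(2p-1)^db_d^2)^p$. The number $W'_\lambda$ does not depend on $g_i$. If it is positive, then
\[
\E[(\rho'_\lambda)^p\mid\text{past}]\le\bigg(\frac{\sum_d(2p-1)^dZ_{\lambda+d\mathbf e_i}^2}{\sum_d\Lambda^dW_{\lambda+d\mathbf e_i}}\bigg)^p\le\max_d\big(\mathrm e^{-d}\rho_{\lambda+d\mathbf e_i}\big)^p\le\sum_d(2\nu)^{-d}\rho_{\lambda+d\mathbf e_i}^p.
\]
The middle step uses $2p-1\le\Lambda/\mathrm e$. The final bound is trivial if $W'_\lambda=0$. Multiplying by $(2\nu)^{-|\lambda|}$ and summing over $\lambda$ proves the claim.

Initially every $\rho_\lambda\le1$, so $\Phi\le(1-1/(2\nu))^{-\nu}\le2$. Hence $\E\rho_0^p\le2$ when the reader stops. At that time $Z_0$ is the conditional mean of $f$ given everything read, and $\phi$ is determined. Therefore
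\[
|\E[\phi f]|\le\E|Z_0|\le(\E\rho_0^p)^{1/(2p)}\max_{Q\in\mathcal Q}W_0^{1/2}\le2\max_{Q\in\mathcal Q}W_0^{1/2}.
\]
Now apply \eqref{eq:coef} and $r!\le r^r$.
\end{proof}

We turn to the theorem. Put
\[
\ell=\lceil\log(1/\eps)\rceil,\qquad k=\min\{\lfloor m/2\rfloor,\lfloor\eps^{-2}\rfloor\}.
\]
Since $k\ge\min\{m,\eps^{-2}\}/3$, it suffices to show that the budget satisfies $N\gtrsim k\eps^{-2}\ell^{-14}$. Below, $o(1)$ refers to $\eps\to0$, uniformly in $m$.

\paragraph{Step 1: Few references.} Suppose $k<\ell^{14}$. Let $b\in\{-1,0,1\}^m$ have $\lfloor m/2\rfloor$ entries of each sign. For $\beta=\pm1$, take $q_j\equiv b_j$, $a\equiv1$ and $c_j=1/m+2\beta\eps b_j/\norm b^2$. These two instances are benign, share the same $P$, and have $q_\star\equiv P_\star=2\beta\eps$. A reference call has the same law in both. A target call contributes $O(\eps^2)$ to the Kullback--Leibler divergence. The chain rule and Pinsker's inequality give $N\gtrsim\eps^{-2}$, which suffices. From now on, $k\ge\ell^{14}$.

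\paragraph{Step 2: A random matrix with a hidden sign.} For a small absolute constant $\kappa_0$, set
\[
R=\Big\lceil\frac1{k\eps^2}\Big\rceil,\qquad\zeta=\frac{\kappa_0}{\sqrt\ell},\qquad\gamma=\frac{\kappa_0}{\ell},\qquad\eta=\frac{4\eps}{\zeta\gamma^2},\qquad\mu=\frac8{\eta\sqrt{kR}}.
\]
Then $\eps^{-2}\le kR\le2\eps^{-2}$, so $\eta\asymp\eps\ell^{5/2}$ and $\mu\asymp\ell^{-5/2}$.

For $\beta\in[-1,1]$, let $H=I-\Gamma\in\R^{2\ell\times2\ell}$. The matrix $\Gamma$ vanishes off the superdiagonal. Its superdiagonal entries equal $1$, except that $\Gamma_{\ell,\ell+1}=\beta$. Draw independently a Haar orthogonal matrix $O\in\R^{k\times k}$ and standard Gaussian matrices $V=[v_1,\dots,v_{2\ell}]\in\R^{k\times2\ell}$ and $G^{(1)},\dots,G^{(R)}\in\R^{k\times k}$. Define
\[
\Theta=\eta\,OVHV^\top,\qquad X^{(t)}=\Theta+G^{(t)},\qquad\tM^{(t)}=\zeta\big(\mu\eta kO+X^{(t)}\big).
\]
Let $\tM$ and $\bar G$ be the averages of $\tM^{(t)}$ and $G^{(t)}$ over $t\in[R]$. Then
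\[
\tM=\zeta\eta k\,OA,\qquad\text{where}\quad A=\mu I+\frac1kVHV^\top+\frac1{\eta k}O^\top\bar G.
\]
The matrix $A$ is almost surely invertible. Put $x=\gamma A^{-1}v_{2\ell}$ and $z=\gamma OA^{-\top}v_1$. We have the exact identities
\begin{equation}\label{eq:ident}
\frac{\tM x}k=\zeta\eta\gamma\,Ov_{2\ell},\qquad\frac{\tM^\top z}k=\zeta\eta\gamma\,v_1,\qquad\frac{z^\top\tM x}{k^2}=4\eps\,\frac{v_1^\top A^{-1}v_{2\ell}}k.
\end{equation}

\paragraph{Step 3: The good event.} Let $\mathcal G$ be the event that
\[
\max_{t,i,j}|\tM^{(t)}_{ij}|\le1,\qquad\norm x_\infty,\norm z_\infty\le\tfrac14,\qquad\big|k^{-1}v_1^\top A^{-1}v_{2\ell}-\beta\big|\le\tfrac12.
\]
We show that $\PP(\mathcal G)=1-o(1)$ if $\kappa_0$ is small. We use the standard tail bounds for Gaussian variables, coordinates of uniform unit vectors and singular values of Gaussian matrices \citep{vershynin}. Each resulting estimate holds with probability $1-o(1)$.

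Since $k^2R\le2\mathrm e^{4\ell}$, all entries of $\sqrt kO$, $V$, $OV$ and the $G^{(t)}$ are at most $C\sqrt\ell$ in absolute value. The entries of $\Theta$ are then $O(\eta\ell^2)=o(1)$. As $\mu\eta k\le8\sqrt k$, we obtain $|\tM^{(t)}_{ij}|\le C\kappa_0$.

Next let $U=V(V^\top V)^{-1/2}$, with orthonormal columns $u_1,\dots,u_{2\ell}$. We have
\[
\norm{k^{-1/2}V-U}\le C\sqrt{\ell/k}\le C\ell^{-6},\qquad\frac{\norm{\bar G}}{\eta k}\le\frac{3\sqrt{k/R}}{\eta k}=\frac{3\mu}8.
\]
Hence $A=A_0+E$, where $A_0=\mu I+UHU^\top$ and $\norm E\le\mu/2$. Since $\norm\Gamma\le1$, the symmetric part of $H$ is positive semidefinite. It follows that $\norm{A_0^{-1}}\le1/\mu$ and $\norm{A^{-1}}\le2/\mu$.

We also have $A_0^{-1}U=U(\mu I+H)^{-1}$, and likewise with $A_0$ and $H$ transposed. The matrix
\[
(\mu I+H)^{-1}=\sum_{d\ge0}(1+\mu)^{-d-1}\Gamma^d
\]
has entries in $[-1,1]$, and its $(1,2\ell)$ entry is $\beta(1+\mu)^{-2\ell}=\beta+o(1)$. In particular, $\norm{A_0^{-1}u_{2\ell}}$ and $\norm{A_0^{-\top}u_1}$ are at most $\sqrt{2\ell}$. The identities $A^{-1}=(I+A_0^{-1}E)^{-1}A_0^{-1}=A_0^{-1}-A_0^{-1}EA^{-1}$, and their analogues for $A^\top$, give
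\[
\norm{A^{-1}u_{2\ell}},\ \norm{A^{-\top}u_1}\le2\sqrt{2\ell},\qquad|u_1^\top(A^{-1}-A_0^{-1})u_{2\ell}|\le2\mu\ell=o(1).
\]
Replacing $u_i$ by $v_i/\sqrt k$ changes these quantities by $O(\ell^{-6}/\mu)=o(1)$. This proves the last condition of $\mathcal G$, and also $\norm x,\norm z\le3\gamma\sqrt{k\ell}$.

Finally, $G'=O^\top\bar G$ has i.i.d.\ Gaussian entries and is independent of $(O,V)$. So $A^{-\top}v_1$ is independent of $O$, and $z$ has a rotation-invariant law. For any fixed orthogonal $O'$, the map $(V,G')\mapsto(O'V,O'G'O'^\top)$ preserves the joint law and sends $x$ to $O'x$. So $x$ also has a rotation-invariant law. Therefore
\[
\norm x_\infty,\norm z_\infty\le C\sqrt{\ell/k}\cdot3\gamma\sqrt{k\ell}=3C\kappa_0.
\]
Fixing $\kappa_0$ small enough completes this step.

\paragraph{Step 4: A benign instance.} On $\mathcal G$, define an instance as follows. A twin is a uniform pair $(i,\sigma)\in[k]\times\{\pm1\}$, and $a(i,\sigma)=1+\sigma z_i$. Put $n_0=\lfloor m/(2k)\rfloor$, so that $m/2\le2n_0k\le m$. For each $j\in[k]$ and $\chi\in\{\pm1\}$, create $n_0$ references with
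\[
\text{mean answer }\ \chi\sigma\tM_{ij}\qquad\text{and coefficient }\ \frac1m+\frac{\chi x_j}{2n_0k}.
\]
Any remaining references have mean zero and coefficient $1/m$. The coefficients sum to one and lie in $[1/(2m),3/(2m)]$. Let $q_\star$ be the corresponding mixture, and let the human means be $\E_u[aq_j]$. The instance is benign.

By \eqref{eq:ident}, $q_\star(i,\sigma)=\sigma\zeta\eta\gamma(Ov_{2\ell})_i$, and a reference of type $(j,\chi)$ has human mean $\chi\zeta\eta\gamma(v_1)_j$. Also $P_\star=z^\top\tM x/k^2$, so $\beta P_\star\ge2\eps$ when $\beta=\pm1$.

Given a procedure with budget $N$, we build a randomized reader of the array $(X^{(t)}_{ij})$. The reader knows $(O,v_1,v_{2\ell})$. It can thus supply $P$, draw twins, and answer target calls and mean-zero references without reading anything. To answer a reference of type $(j,\chi)$ for twin $(i,\sigma)$, it draws $t$ uniformly from $[R]$ and reads $X^{(t)}_{ij}$. It then returns a random sign with mean $\chi\sigma\tM^{(t)}_{ij}$. All means are clipped to $[-1,1]$, which has no effect on $\mathcal G$. The reader outputs $\phi=\operatorname{sign}(\widehat P_\star)$.

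The reader inspects at most $N$ coordinates. On $\mathcal G$, conditionally on the random matrices, it reproduces the benign instance exactly. If the procedure is $\eps$-accurate, it follows that
\begin{equation}\label{eq:adv}
\E_{\beta=1}\phi-\E_{\beta=-1}\phi\ge\tfrac23-o(1).
\end{equation}
The remaining steps show that, for a small absolute constant $\kappa_1$, every reader that knows $(O,v_1,v_{2\ell})$ and inspects at most $N$ coordinates satisfies
\begin{equation}\label{eq:indist}
|\E_{\beta=1}\phi-\E_{\beta=-1}\phi|\le\tfrac1{10}\qquad\text{if }N\le\kappa_1k\eps^{-2}\ell^{-14}.
\end{equation}

\paragraph{Step 5: Products of derivative matrices.} Fix $(O,v_1,v_{2\ell})$ and the reader's internal randomness. Let $F(\Theta)$ be the mean of $\phi$ over the $G^{(t)}$, viewed as a function of an arbitrary matrix $\Theta\in\R^{k\times k}$. This function does not depend on $\beta$. It is a Gaussian smoothing of a bounded function, so each of its derivatives is bounded.

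Let $D=(\partial/\partial\Theta_{ij})_{i,j}$, a matrix of commuting operators, and put $\mathsf D=O^\top D$. A \emph{word} of length $r$ is a matrix product $\mathsf W$ of $r$ factors, each equal to $\mathsf D$ or $\mathsf D^\top$. With $\Lambda=2\mathrm e\log(2k^2R)\le C\ell$, define
\[
\omega=\eta(\Lambda\ell)^{1/2}(NR)^{1/4}.
\]
Under the condition in \eqref{eq:indist}, $\omega^4\le C\eps^4\ell^{14}NR\le C\kappa_1$. Choose $\kappa_1$ so that $\omega\le1/100$. We claim that, for $2\le r\le\ell$, every $\Theta$ and all $y,y'\in\R^k$,
\begin{equation}\label{eq:word}
\eta^r\big|y^\top(\mathsf WF)(\Theta)\,y'\big|\le2\omega^r\norm y\norm{y'},\qquad\eta^r\big|\tr(\mathsf WF)(\Theta)\big|\le2\omega^r.
\end{equation}

Write $\mathsf W=O_0D_1O_1\cdots D_rO_r$, where each $O_s$ is orthogonal and each $D_s$ is $D$ or $D^\top$. Each entry $D_{ij}$ is the sum of the derivatives in the means of the $R$ coordinates $X^{(t)}_{ij}$. Both expressions in \eqref{eq:word} thus have the form treated in Lemma~\ref{lem:adaptive}, with $\nu=k^2R$.

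Take a set $Q$ of at most $N$ coordinates, and let $K_{ij}$ count those in position $(i,j)$. Since $K_{ij}\le R$, we have $\norm K_F^2\le NR$. Let $K_s$ be $K$ or $K^\top$ according as $D_s$ is $D$ or $D^\top$. Each coefficient of the first tensor is a product of one entry from each of $O_0^\top y,O_1,\dots,O_{r-1},O_ry'$. Writing $\circ2$ for the entrywise square, its sum of squares over $Q^r$ is therefore
\[
\big[(O_0^\top y)^{\circ2}\big]^\top K_1O_1^{\circ2}\cdots O_{r-1}^{\circ2}K_r\,(O_ry')^{\circ2}.
\]
For the trace, the corresponding sum is
\[
\tr\big(K_1O_1^{\circ2}\cdots O_{r-1}^{\circ2}K_r(O_rO_0)^{\circ2}\big).
\]
The entrywise square of an orthogonal matrix is doubly stochastic, so it has operator norm one. The first sum is thus at most $\norm y^2\norm{y'}^2\norm K_F^r$. The second is at most $\norm K_F^r$, because $r\ge2$. Lemma~\ref{lem:adaptive} now gives \eqref{eq:word}.

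\paragraph{Step 6: Integration by parts along the chain.} From here on, $\Theta=\eta OVHV^\top$ and expectations are over all the randomness. For a word $\mathsf W$, put
\[
I(\mathsf W,i)=\E\big[v_\ell^\top(\mathsf WF)(\Theta)\,v_i\big].
\]
Since $\partial_\beta\Theta=-\eta Ov_\ell v_{\ell+1}^\top$,
\begin{equation}\label{eq:dbeta}
\frac{d}{d\beta}\E_\beta\phi=-\eta\,I(\mathsf D,\ell+1).
\end{equation}
For any smooth scalar function $f$, the chain rule gives
\[
\nabla_{v_i}f(\Theta)=\eta\sum_{i'}\big\{H_{ii'}(\mathsf Df)(\Theta)+H_{i'i}(\mathsf D^\top f)(\Theta)\big\}v_{i'}.
\]
For $2\le i\le2\ell-1$, the vector $v_i$ is independent of everything fixed in Step 5. Gaussian integration by parts in $v_i$ therefore yields
\begin{equation}\label{eq:ibp}
I(\mathsf W,i)=1\{i=\ell\}\,\E\tr(\mathsf WF)(\Theta)+\eta\sum_{i'}\big\{H_{ii'}I(\mathsf W\mathsf D,i')+H_{i'i}I(\mathsf W\mathsf D^\top,i')\big\}.
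\end{equation}
The sum has at most four nonzero terms. Each has $|i'-i|\le1$ and an $H$-coefficient in $[-1,1]$.

Starting from \eqref{eq:dbeta}, apply \eqref{eq:ibp} to every $I$-term until all remaining words have length $\ell$. At length $r$ there are at most $4^{r-1}$ such terms. Each has coefficient at most $\eta^r$ in absolute value, and its index satisfies $|i-\ell-1|\le r-1$. For $r\le\ell-1$ this places $i$ between $3$ and $2\ell-1$, so every application is valid. No trace arises at length one, because the starting index is $\ell+1$.

Bound the traces and the final terms by \eqref{eq:word}, using $\E\norm{v_\ell}\norm{v_i}\le k\le\mathrm e^{2\ell}$. For small $\eps$,
\[
\Big|\frac d{d\beta}\E_\beta\phi\Big|\le\sum_{r\ge2}(4\omega)^r+k(4\omega)^\ell\le\frac1{600}+\Big(\frac{\mathrm e^2}{25}\Big)^\ell\le\frac1{20}.
\]
Integrating over $\beta\in[-1,1]$ proves \eqref{eq:indist}. Comparing with \eqref{eq:adv} proves the theorem.

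For Remark~\ref{rem:det}, note that $m\ge2\eps^{-2}$ implies $k\ge\ell^{14}$ and $R\le2$. The reader can then return the exact mean for any call by inspecting at most two coordinates. \qed

\subsection{Proof of Proposition~\ref{prop:rect}}\label{app:rect}

\paragraph{Step 1: Rare types.} Put $k=\lfloor m/2\rfloor$, $\eps'=k^{-1/2}$ and $\varrho=\eps/\eps'\le1$. Use the construction of Appendix~\ref{app:lower} at accuracy $\eps'$. For large $m_0$ it has $R=1$, $\ell\le\log m$ and $k\ge\ell^{14}$. Modify the population so that, with probability $1-\varrho$, a twin is blank: all its means are zero and $a=1$. The instance stays benign and all human means are multiplied by $\varrho$. Thus $\beta P_\star\ge2\eps$ on $\mathcal G$.

A reader can simulate all answers of a nonblank twin from $k$ coordinates. By Markov's inequality, there are at most $20n\varrho$ such twins with probability at least $0.95$. Let the reader output zero if there are more. The left side of \eqref{eq:adv} is then still at least $1/2$. By \eqref{eq:indist}, $20n\varrho k>\kappa_1k^2\ell^{-14}$, which is the first claim.

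\paragraph{Step 2: A weak factor.} Take $b$ as in Step 1 of Appendix~\ref{app:lower}, and put $s=16\eps\le1$. A twin is a uniform sign $\sigma$. For $\beta=\pm1$, set
\[
q_j=s\sigma b_j,\qquad c_j=\frac1m+\frac{\beta b_j}{4\norm b^2},\qquad a=1+\frac\sigma2.
\]
These instances are benign and share the same $P$. They have $q_\star=\beta s\sigma/4$ and $P_\star=2\beta\eps$.

For one twin, let $X$ be its $mS$ reference answers and $Z$ its $S$ target answers. Their marginal laws do not depend on $\beta$. Put $f=\E[\sigma\mid X]$ and $g=\E[\sigma\mid Z]$, both computed at $\beta=1$. Relative to the product of the marginal laws, $(X,Z)$ has density
\[
\E_\sigma[(1+\sigma f)(1+\beta\sigma g)]=1+\beta fg.
\]
The answers are independent given $\sigma$, and each has mutual information at most $s^2$ with $\sigma$. Pinsker's inequality thus gives $\E f^2\le2mSs^2$ and $\E g^2\le2Ss^2$. The $\chi^2$-divergence from the product law is $\E f^2\,\E g^2\le4mS^2s^4$.

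For $n$ twins, both data laws are therefore within Kullback--Leibler divergence $4nmS^2s^4$ of one common law. Accuracy requires them to be at total variation distance at least $1/3$. Hence $nmS^2\gtrsim\eps^{-4}$. The last claim follows from $nmS=\sqrt{nm}\,\sqrt{nmS^2}$. \qed

\subsection{Proof of Corollary~\ref{cor:ind}}\label{app:ind}

For (a), apply \eqref{eq:incl} with $z=(\widehat c,-1)$ to obtain
\[
\Err(Y_{\mathrm{ref}}\widehat c)\le L\DT(\widehat c)+n_H^{-1/2}\norm{(Y_{\mathrm{ref}}-M_{\mathrm{ref}})\widehat c}.
\]
Given $\widehat c$, the last term has mean square at most $\norm{\widehat c}^2\le100B^2/\min\{m,n\}$. Markov's inequality and \eqref{eq:fit} give the claim.

For (b), take any benign instance and let every row of $M$ equal $(P_1,\dots,P_m,P_\star)$. By Cauchy--Schwarz, \eqref{eq:incl} holds with $L^2=\E_ua^2\le3/2$. Binary answers $Y_{\mathrm{ref}}$ can be generated from $P$ without any calls. If $\Err(\widehat Y_\star)\le\eps$, the average entry of $\widehat Y_\star$ is within $\eps$ of $P_\star$. So the procedure yields one that is $\eps$-accurate on benign instances with the same budget, and Theorem~\ref{thm:lower} applies. \qed

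\end{document}
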